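# A short proof of convergence for the proximally regularized saddle point dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Goldsztajn and Paganini proved that the projected saddle point dynamics of a proximally regularized Lagrangian converge whenever a saddle point exists. Their result covers finite-dimensional convex programs with a closed proper objective and finite convex constraint functions, and needs neither smoothness nor strict convexity. Its proof analyzes invariant sets by means of a LaSalle principle for discontinuous systems. We give a short, self-contained proof of the full theorem that uses no invariance principle. The squared distance to a saddle point, minus the regularized Lagrangian, decreases at a rate at least equal to the squared speed of the trajectory. Under the same hypotheses, this also shows that the objective error and the constraint violation at the proximal point are $o(t^{-1/2})$.**

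***Index Terms*—Convex optimization, Lyapunov function, proximal method, saddle point dynamics.**

## I. Introduction

A convex program can be approached by descending the gradient of its Lagrangian in the primal variable while ascending it in the multipliers [2]. Without strict convexity this rule may oscillate forever, and without smoothness the gradient need not exist. Goldsztajn and Paganini [1] remove both obstacles by first replacing the Lagrangian with its Moreau envelope in the primal variable. Their main result [1, Theorem 11] states that if the resulting function $\bar L$ has a saddle point, then every trajectory of its projected dynamics converges to one.

The difficulty is that $\bar L$ need not be strictly convex or strictly concave. The distance to a saddle point never increases, but its derivative can vanish away from equilibria. In [1] this is resolved by describing the set where the derivative vanishes, studying the invariant subsets of its closure, and applying an invariance principle.

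We replace those three steps with an addition. Let $w=(z,\nu)$ be the primal-dual state and $\hat w$ a saddle point. Along trajectories,

$$\frac{d}{dt}\|w-\hat w\|^2\le-2\|\dot z\|^2,\qquad \frac{d}{dt}\big(-\bar L(w)\big)=\|\dot z\|^2-\|\dot\nu\|^2 .$$

The right-hand sides add up to $-\|\dot w\|^2$, so the velocity is square integrable. Convergence follows in a few lines.

The preliminaries also become shorter. A single inequality between two proximal points yields both the first estimate above and the regularity of $\bar L$. It takes the place of the appendix of [1] and of Danskin's theorem. We assume no result of [1], and the convergence proof uses only textbook properties of convex functions.

Section II sets up the problem and proves that inequality. Section III constructs the Lyapunov function and proves the theorem. Section IV derives a rate of decay, and Section V concludes. Existence of trajectories, which the convergence argument does not use, is treated in the Appendix.

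### A. Background and prior work

The distance to a saddle point has served as a Lyapunov function since [2]. The invariance argument for projected dynamics was made rigorous in [3], and is the one followed in [1].

You and Mallada [4] organize such arguments around an "observable certificate" and exhibit one for the proximal dynamics. They still use LaSalle's principle, and refer to [1] for the verification of the certificate. You, Liu and Mallada [5, Proposition 17] obtain exponential convergence of the proximal dynamics under additional smoothness, strong convexity and rank hypotheses. We know of no earlier proof of the general theorem that avoids the analysis of invariant sets in [1].

Our ingredients have precedents. Combining two functions so that one supplies the dissipation the other lacks is an idea associated with Matrosov; Saoud [6] gives a general formulation for locally Lipschitz fields. Values of the saddle function appear in the Lyapunov function of Seung [7], together with kinetic energy, for smooth descent-ascent. They also appear in that of Ozaslan, Patrinos and Jovanović [8], through primal and dual gaps, for an augmented Lagrangian flow with linear constraints.

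Lemma 1 below is the usual proof that proximal maps are firmly nonexpansive [9], with the multiplier allowed to vary. It is well known that saddle flows do not increase the distance between trajectories [10], and that such flows have non-increasing speed [11]. Passing from one cluster point to a limit is the standard Fejér argument [9], used in [1] as well. Our contribution is to observe that the two derivatives displayed above fit together, projection included, and so give a direct proof.

## II. Problem formulation and regularization

We study the program

$$\underset{x}{\text{minimize}}\ f(x),\quad\text{subject to } g(x)\le 0, \tag{1}$$

under the following standing hypotheses.

- $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is convex, proper and closed.
- $g:\mathbb R^n\to\mathbb R^m$ has convex components.

These are the hypotheses of [1], except that we do not need $f$ to be continuous on its domain. Recall that each $g_i$ has a subgradient at every point and is Lipschitz on bounded sets [12, Theorems 23.4 and 10.4].

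Let $D=\mathbb R^n\times\mathbb R^m_+$. For $w=(z,\nu)\in D$ put

$$L(x,w)=f(x)+\nu^\top g(x)+\tfrac12\|x-z\|^2. \tag{2}$$

This function of $x$ is closed, proper and strongly convex with modulus one, so it has a unique minimizer.

*Definition 1:* The *reduced Lagrangian* and the *proximal point* are, for $w\in D$,

$$\bar L(w)=\min_x L(x,w),\qquad \bar x(w)=\operatorname*{argmin}_x L(x,w). \tag{3}$$

A *saddle point* of $\bar L$ is a pair $(\hat z,\hat\nu)\in D$ such that $\bar L(\hat z,\nu)\le\bar L(\hat z,\hat\nu)\le\bar L(z,\hat\nu)$ for all $(z,\nu)\in D$.

The function $\bar L$ is convex in $z$, being a partial minimum of a function convex in $(x,z)$. It is concave in $\nu$, being a minimum of affine functions.

*Remark 1:* In [1], $\bar L$ is introduced for all $\nu\in\mathbb R^m$. For negative multipliers the minimum may fail to exist, as with $f=0$, $g(x)=x^2$ and $\nu=-1$. The dynamics and the convergence theorem involve only $D$, so we work there throughout.

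We abbreviate $p=\bar x(w)$ and $p'=\bar x(w')$, where $w'=(z',\nu')$. Strong convexity gives

$$L(x,w)\ge L(p,w)+\tfrac12\|x-p\|^2\quad\forall\,x\in\mathbb R^n. \tag{4}$$

Also, expanding (2) at any $x$ with $f(x)<\infty$ gives

$$L(x,w')-L(x,w)=(z-x)^\top(z'-z)+g(x)^\top(\nu'-\nu)+\tfrac12\|z'-z\|^2. \tag{5}$$

**Lemma 1:** For all $w,w'\in D$,

$$\|p-p'\|^2+(\nu-\nu')^\top\big(g(p)-g(p')\big)\le(z-z')^\top(p-p'). \tag{6}$$

*Proof:* Add (4) with $x=p'$ to the same inequality with $w$ and $w'$ exchanged:

$$\|p-p'\|^2\le\big[L(p,w')-L(p,w)\big]-\big[L(p',w')-L(p',w)\big].$$

Evaluating both brackets by (5) gives (6). ∎

**Proposition 2:** On each bounded set $B\subset D$, the maps $\bar x$, $g\circ\bar x$ and $\bar L$ are Lipschitz, and uniformly for $w,w'\in B$,

$$\bar L(w')-\bar L(w)=(z-p)^\top(z'-z)+g(p)^\top(\nu'-\nu)+O(\|w'-w\|^2). \tag{7}$$

*Proof:* Let $p_0=\bar x(0,0)$, and let the rows of $G$ be subgradients of the $g_i$ at $p_0$. Then $g(p)-g(p_0)\ge G(p-p_0)$. Since $\nu\ge0$, inequality (6) with $w'=(0,0)$ yields $\|p-p_0\|\le\|z-G^\top\nu\|$. Thus $\bar x(B)$ lies in a ball, on which $g$ has some Lipschitz constant $M$. For $w,w'\in B$, (6) now gives

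$$\|p-p'\|\le\|z-z'\|+M\|\nu-\nu'\|,$$

so $\bar x$ and $g\circ\bar x$ are Lipschitz on $B$. Next, by minimality,

$$L(p',w')-L(p',w)\le\bar L(w')-\bar L(w)\le L(p,w')-L(p,w).$$

By (5) and the Lipschitz bounds just proved, both outer expressions have the form of the right-hand side of (7). This proves (7). Its coefficients are bounded on $B$, so $\bar L$ is Lipschitz there. ∎

## III. Saddle point dynamics

By (7), the partial gradients of $\bar L$ on $D$ are $z-\bar x(w)$ and $g(\bar x(w))$. The dynamics of [1] are

$$\dot z=\bar x(w)-z,\qquad\dot\nu=\big[g(\bar x(w))\big]^+_\nu. \tag{8}$$

Here $[\beta]^+_\nu$ is obtained from $\beta$ by setting to zero those entries with $\nu_i=0$ and $\beta_i<0$. We write (8) as $\dot w=F(w)$. A *trajectory* is a locally absolutely continuous function $w:[0,\infty)\to D$ that satisfies (8) almost everywhere. Relations between time derivatives are understood in the same sense.

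### A. Projection and equilibria

**Lemma 3:** For $\beta\in\mathbb R^m$ and $\nu,\mu\in\mathbb R^m_+$,

$$(\nu-\mu)^\top[\beta]^+_\nu\le(\nu-\mu)^\top\beta,\qquad\beta^\top[\beta]^+_\nu=\big\|[\beta]^+_\nu\big\|^2. \tag{9}$$

Moreover, $\|F\|$ is lower semicontinuous on $D$.

*Proof:* Setting entry $i$ to zero removes the term $-\mu_i\beta_i\ge0$ from $(\nu-\mu)^\top\beta$, which proves the inequality. The identity holds entry by entry. Finally, entry $i$ of $[\beta]^+_\nu$ has absolute value

$$\max\{\beta_i,0\}+\max\{-\beta_i,0\}\,\mathbf 1_{\{\nu_i>0\}}.$$

This is lower semicontinuous in $(\beta,\nu)$, and $\bar x$ and $g\circ\bar x$ are continuous. ∎

**Lemma 4:** A point $w\in D$ is a saddle point of $\bar L$ if and only if $F(w)=0$, and if and only if

$$\bar x(w)=z,\qquad g(z)\le0,\qquad\nu^\top g(z)=0. \tag{10}$$

In that case $\bar L(w)=f(z)$, and $z$ solves (1).

*Proof:* By convexity and (7), $z$ minimizes $\bar L(\cdot,\nu)$ exactly when $p=z$. By concavity and (7), $\nu$ maximizes $\bar L(z,\cdot)$ on $\mathbb R^m_+$ exactly when $g(p)^\top(\mu-\nu)\le0$ for all $\mu\ge0$. The latter means that $g_i(p)\le0$ for every $i$, with equality if $\nu_i>0$; that is, $[g(p)]^+_\nu=0$. This proves the equivalences.

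Under (10) we have $\bar L(w)=f(z)$, and (4) reads $f(x)+\nu^\top g(x)\ge f(z)$ for all $x$. Hence the feasible point $z$ is optimal. ∎

### B. A strict Lyapunov function

**Proposition 5:** Any two trajectories $w$ and $w'$ satisfy

$$\frac{d}{dt}\|w-w'\|^2\le-2\|\dot z-\dot z'\|^2. \tag{11}$$

Along any trajectory, $\bar L(w)$ is locally absolutely continuous and

$$\frac{d}{dt}\bar L(w)=\|\dot\nu\|^2-\|\dot z\|^2. \tag{12}$$

*Proof:* Put $a=z-z'$ and $b=p-p'$, so that $\dot z-\dot z'=b-a$. Applying the inequality in (9) to each trajectory, and then (6), we get

$$\begin{aligned}\frac12\frac{d}{dt}\|w-w'\|^2&\le a^\top(b-a)+(\nu-\nu')^\top\big(g(p)-g(p')\big)\\&\le a^\top(b-a)+a^\top b-\|b\|^2=-\|b-a\|^2.\end{aligned}$$

For the second claim, absolute continuity holds because $\bar L$ is Lipschitz on bounded sets. By (7), the derivative is $(z-p)^\top\dot z+g(p)^\top\dot\nu$. The first term is $-\|\dot z\|^2$, and the second is $\|\dot\nu\|^2$ by the identity in (9). ∎

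Given a saddle point $\hat w=(\hat z,\hat\nu)$, define

$$W(w)=\|w-\hat w\|^2+\bar L(\hat w)-\bar L(w). \tag{13}$$

**Proposition 6:** We have $W(w)\ge\frac12\|w-\hat w\|^2$ on $D$, and along every trajectory,

$$\frac{d}{dt}W(w)\le-\|F(w)\|^2. \tag{14}$$

*Proof:* By Lemma 4, $g(\hat z)\le0$ and $f(\hat z)=\bar L(\hat w)$. Hence

$$\bar L(w)\le L(\hat z,w)\le\bar L(\hat w)+\tfrac12\|z-\hat z\|^2,$$

which gives the lower bound. The same lemma shows that $w'\equiv\hat w$ is a trajectory. Subtracting (12) from (11) for this choice of $w'$ gives (14). ∎

### C. Convergence

We can now prove the theorem of Goldsztajn and Paganini.

**Theorem 7:** Let $f$ and $g$ be as in Section II, and suppose that $\bar L$ has a saddle point. Then every trajectory of (8) converges to an equilibrium, which is a saddle point of $\bar L$.

*Proof:* By Proposition 6, the trajectory is bounded and

$$\int_0^\infty\|F(w(t))\|^2\,dt\le W(w(0))<\infty. \tag{15}$$

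Hence there are times $t_k\to\infty$ such that $F(w(t_k))\to0$ and $w(t_k)$ tends to some $w^*\in D$. Lower semicontinuity of $\|F\|$ gives $F(w^*)=0$, so $w^*$ is a saddle point by Lemma 4. By (11) with $w'\equiv w^*$, the distance $\|w(t)-w^*\|$ is non-increasing. It tends to zero along $t_k$, and therefore $w(t)\to w^*$. ∎

The linear program of [1, Example 1] shows what the term $-\bar L$ contributes.

*Example 1:* Take $f(x)=x$ and $g(x)=(-x,\,x-1)$. Then $\bar x(w)=z+\nu_1-\nu_2-1$, and $\hat w=(0,1,0)$ is a saddle point. At $w=(z,1,0)$ with $0<z<1$, the field is $F(w)=(0,-z,0)$. It is nonzero and orthogonal to $w-\hat w$, so the distance to $\hat w$ has zero derivative although the state is moving. However, $\bar L$ increases at rate $z^2$, and (14) holds with equality.

*Remark 2:* Affine equality constraints, mentioned in [1, Remark 1], are covered by the same proof. Their multipliers range over $\mathbb R$ and are not projected. The function (2) remains strongly convex in $x$. In the new entries, the subgradient inequality in Proposition 2 and the inequality in (9) become equalities, and (10) requires $g_i(z)=0$. Nothing else changes in the proof of Theorem 7.

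## IV. Application: a rate of decay

Estimate (15) also gives quantitative information, which the invariance argument does not. Let $f^*$ be the optimal value of (1).

**Corollary 8:** Under the hypotheses of Theorem 7, let $w$ be a trajectory and $p(t)=\bar x(w(t))$. Then $\|F(w(t))\|^2\le W(w(0))/t$ for all $t>0$. Moreover, as $t\to\infty$, the quantities

$$\|F(w(t))\|,\qquad\max\{g_i(p(t)),0\},\qquad|f(p(t))-f^*|$$

are all $o(t^{-1/2})$.

*Proof:* Apply (11) to $w$ and its shift $w(\cdot+h)$, with $h>0$. It shows that $\|w(t+h)-w(t)\|$ is non-increasing in $t$. Dividing by $h$ and letting $h\downarrow0$, we get $\|F(w(t))\|\le\|F(w(s))\|$ whenever $s<t$ and (8) holds at both times. Lower semicontinuity of $\|F\|$ extends this to every $t>s$. Therefore

$$(t-\tau)\,\|F(w(t))\|^2\le\int_\tau^t\|F(w(s))\|^2\,ds,\qquad0\le\tau<t.$$

In view of (15), the choice $\tau=0$ gives the explicit bound, and $\tau=t/2$ gives $\|F(w(t))\|=o(t^{-1/2})$.

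Write $F(w)=(u,v)$. By (8), $g(p)\le v$ and $\nu^\top g(p)=\nu^\top v$. The first of these bounds the constraint violation. For the objective, rewrite (4) as

$$f(x)+\nu^\top g(x)\ge f(p)+\nu^\top g(p)-u^\top(x-p).$$

Use this at $w$ with $x=\hat z$, and at $\hat w$ with $x=p$. By (10) and $f(\hat z)=f^*$, we obtain

$$-\hat\nu^\top v\le f(p)-f^*\le u^\top(\hat z-p)-\nu^\top v.$$

Since $p(t)$ and $\nu(t)$ are bounded, both ends are $O(\|F(w(t))\|)$. ∎

## V. Conclusion

The convergence theorem of [1] follows from two derivatives. The proximal step makes the distance to a saddle point dissipate the primal velocity, and the value of the reduced Lagrangian converts this into dissipation of the full velocity. Their combination is a strict Lyapunov function, so no invariant set needs to be identified. The same function yields the rates of Corollary 8. These concern residuals; we claim no rate for the distance from the state to its limit.

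## Appendix: Existence of trajectories

For completeness we show that, under the hypotheses of Theorem 7, exactly one trajectory starts at each $w_0\in D$. Uniqueness is immediate from (11). For existence we follow the truncation argument of [3], which rests on the following result of [13]; see also [3, Proposition 2.2].

*Let $K\subset\mathbb R^d$ be a closed convex polyhedron and let $H:K\to\mathbb R^d$ be Lipschitz. For each $w_0\in K$ there is a locally absolutely continuous $w:[0,\infty)\to K$ with $w(0)=w_0$ such that, almost everywhere, $\dot w$ is the projection of $H(w)$ onto the tangent cone of $K$ at $w$.*

Fix a saddle point $\hat w$ and $R>\|w_0-\hat w\|$. Let $\pi$ be the Euclidean projection onto the compact convex set $\{w\in D:\|w-\hat w\|\le R\}$, and let $H_0(w)=(\bar x(w)-z,\ g(\bar x(w)))$. By Proposition 2, $H=H_0\circ\pi$ is Lipschitz on $K=D$.

The corresponding solution satisfies (8) up to the first time $\tau$ at which $\|w-\hat w\|=R$. The proof of (11) applies on $[0,\tau)$, and gives $\|w(t)-\hat w\|\le\|w_0-\hat w\|<R$ there. By continuity $\tau=\infty$, so $w$ is a trajectory. ∎
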